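\documentclass[10pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pit}{\operatorname{Pit}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dr}{d_{\rm r}}
\allowdisplaybreaks

\begin{document}
\title{Asymptotically Optimal Despeckling of General Structured Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
BD-QMAP is a despeckler that describes a stationary source by the distribution of its short quantized patches. It was designed for general sources, but it and its additive-noise ancestor Q-MAP have been analyzed only for special families. We treat stationary signals and images with arbitrary rectifiable marginals, when the number of looks or the dynamic range is large. First, we find the exact leading term of the minimum mean squared error, under a locality condition that holds for hidden Markov sources and is necessary in Gaussian noise. The normalized limit is the information dimension for many looks, and lies between $1$ and $\pi^2/4$ times that dimension for one look. Second, we prove that BD-QMAP attains the limit with many looks and that Q-MAP attains it in Gaussian noise. This is the general theorem that Zhou and Jalali left open. Third, we give a linear-time variant that attains the limit for every number of looks, including one. It needs no prior and no clean training data.
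\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Images formed by radar or coherent light are corrupted by speckle, a noise that multiplies the signal. Let $\mathbf X=(X_i)_{i\in\Z^\nu}$ be a stationary source with values in $[x_m,x_M]$, $x_m>0$. Here $\nu=1$ for signals and $\nu=2$ for images. On the cube $\Lambda_n=\{1,\dots,n\}^\nu$, which has $N=n^\nu$ pixels, we observe
\[
Y_{il}=X_i^\gamma W_{il},\qquad l=1,\dots,L,
\]
where the $W_{il}$ are i.i.d.\ $\mathcal N(0,1)$ and independent of $\mathbf X$. The integer $L$ is the number of looks, and $\gamma\ge1$ sets the dynamic range of the scene $X^\gamma$. Zafari and Jalali \cite{ZJ} introduced BD-QMAP for $L=\gamma=1$.

Speckle has no noise level, because rescaling $W$ changes nothing. There is still a signal-to-noise ratio (SNR). Put $\alpha=L/2$, $\rho=\gamma\sqrt{2L}$ and $S_i=\log X_i$. A sufficient statistic is
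\begin{equation}\label{eq:model}
A_i=\sqrt\alpha\,\log\Big(\frac1L\sum_{l=1}^LY_{il}^2\Big)=\rho S_i+Z_i ,
\end{equation}
where the $Z_i$ are i.i.d.\ with density proportional to $e^{-\ell(z)}$ and
\[
\ell(z)=\alpha\big(e^{z/\sqrt\alpha}-1-z/\sqrt\alpha\big).
\]
The SNR $\rho^2$ is large when there are many looks, and also for one look at a scene of wide dynamic range. We include additive Gaussian noise of variance $\rho^{-2}$ as the case $L=\infty$, in which $S=X$ and $\ell(z)=z^2/2$. The normalized error of an estimate on $\Lambda_n$ is
\[
\mathcal R(\hat S)=\frac{\rho^2}{N}\E\|\hat S-S_{\Lambda_n}\|^2 ,
\]
and its minimum is denoted by $\mmse_n$. Under speckle, $\mathcal R$ is $2L$ times the mean squared error (MSE) of the log-amplitude of the scene.

\noindent{\bf Question.} What is the smallest error for a general structured source, and can a low-complexity despeckler that uses only short patches attain it?

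\subsection{Related work}

Q-MAP was introduced for linear regression in \cite{JM} and for denoising by Zhou and Jalali \cite{ZhJ}. They showed that its normalized error in weak Gaussian noise tends to the information dimension for two families. One consists of memoryless sources with finitely many atoms and a bounded density. The other consists of first-order chains that either restart or apply one of finitely many Lipschitz maps. For these chains the noise vanishes before the length grows, and no matching lower bound is given. They expected a general optimality theorem and left its statement and proof open \cite[Sec.~IV]{ZhJ}. For speckle, \cite{ZJ} compares BD-QMAP with a genie that knows the jumps of a piecewise constant source, and gives no upper bound on the error. Minimax despeckling rates for smooth functions are obtained in \cite{MXM,Jana}.

Wu and Verd\'u \cite{WV} showed that the normalized MMSE of a scalar discrete--continuous mixture tends to its information dimension, and they also treated non-Gaussian noise. For the Cantor law it oscillates, so some regularity is needed. Processes have two information dimensions, due to Jalali and Poor \cite{JP} and to Geiger and Koch \cite{GK}. These agree for $\psi^*$-mixing processes and differ for band-limited Gaussian ones \cite{GK}. Vigneaux \cite{Vig} studied the entropy and dimension of mixtures of rectifiable laws, and we borrow the word ``stratified'' from that work.

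The Q-MAP regularizer is a quantized form of the expected patch log-likelihood of \cite{ZW}. Sampling with such patch priors is considered in \cite{FW}. Learning from noisy patches \cite{DUDE,AW} and corrupting the data a second time \cite{R2R} are established ideas. The universal denoiser of \cite{SW} reaches the Bayes risk at a fixed noise level by inverting the channel on ever longer windows. Our prior-free despeckler is optimal only to first order in the SNR, but it inverts nothing, and for a first-order chain it counts only pairs.

\subsection{Our contributions}

We assume that the finite-dimensional marginals of the source are rectifiable, with no bounds on the densities, the curvatures or the number of components.
\begin{itemize}
\item Theorem~\ref{thm:limit} identifies the limit of $\mmse_n$ as a Pitman risk per pixel on the tangent spaces of the source. With one look, the information dimension does not determine this limit.
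\item Theorem~\ref{thm:qmap} gives the exact many-look and Gaussian error of BD-QMAP, with the weights of \cite{ZJ}, for every patch size and lattice dimension. It needs no mixing or Markov assumption. For a chain of order $k-1$, patches of length $k$ are already Bayes optimal.
\item BD-QMAP can be strictly suboptimal with one look. Theorem~\ref{thm:self} shows that a variant trained on the speckled data alone attains the limit for every $L$.
\end{itemize}
These are limits as $\rho\to\infty$. We do not obtain rates, and we do not describe the error at $L=\gamma=1$ for a fixed source.

\subsection{Notations and definitions}

We write $[x]_b=2^{-b}\lfloor2^bx\rfloor$, applied coordinatewise. The entropy $H$ is in bits, and other information quantities are in nats. A \emph{patch} $P$ is a translate of $\Lambda_k$ and has $K=k^\nu$ pixels. \emph{Tiles} are disjoint translates of $\Lambda_m$ that fill $\Lambda_n$ up to a fraction $O(m/n)$. For a finite vector $z$, let $\Phi(z)=\sum_i\ell(z_i)$. Constants $C$ never depend on $\rho,L,n$. Dependence on a tuning parameter is shown by a subscript.

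A \emph{high-SNR sequence} is a sequence of models \eqref{eq:model} for one source in which $\rho\to\infty$, $n\to\infty$ at an arbitrary rate, and $L$ is constant or tends to infinity. Limits in $\rho$ are taken along such a sequence. Bars denote the limiting noise. Thus $(\bar Z,\bar\ell,\bar\Phi)$ equals $(Z,\ell,\Phi)$ if $L$ is constant, and is the standard Gaussian version otherwise. We couple the noises by quantiles, so that $Z_i\to\bar Z_i$ almost surely.

\subsection{Paper organization}

Section~\ref{sec:alg} defines the two despecklers. Section~\ref{sec:main} states the results and evaluates them on classic sources. Section~\ref{sec:proofs} contains the proofs.

\section{Despeckling via QMAP, with and without a prior}\label{sec:alg}

Let $w_a=-\log\P([X_P]_b=a)\in[0,\infty]$. BD-QMAP returns a minimizer $\hat X$ of
\begin{equation}\label{eq:qmap}
\Phi(A-\rho\log u)+\beta\sum_{P\subset\Lambda_n}w_{[u_P]_b},
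\end{equation}
and we put $\hat S=\log\hat X$. The search is over $u\in[x_m,x_M]^{\Lambda_n}$, or over the quantized version of this set, as in the Viterbi implementation. Any measurable point whose cost is within $1$ of the infimum will do. For $L=\gamma=\nu=1$, \eqref{eq:qmap} is an affine rescaling of the cost in \cite{ZJ}, with $\beta=\lambda n/(2b(n-k+1))$. For $L=\infty$, with $u$ in place of $\log u$, it is Q-MAP.

Our second despeckler, \emph{self-trained BD-QMAP}, computes its weights from the data and averages instead of minimizing. Its parameters are $k$, a tile size $m\ge k$, an exponent $\beta$, and a step $\epsilon$ with $1/\epsilon\in\mathbb N$.
\begin{enumerate}
\item Divide the data by fresh simulated speckle. That is, form $A'=A-Z'$, where $Z'$ is an independent copy of $Z$.
\item For $a\in(\epsilon\Z)^K$, let $\hat\pi(a)$ be the fraction of patches $P\subset\Lambda_n$ for which $A'_P$ rounds to $a$.
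\item On each tile $B$, output
\begin{equation}\label{eq:self}
\rho\hat S_B=\frac{\sum_u u\,e^{-J_B(u)}}{\sum_u e^{-J_B(u)}},\qquad
J_B(u)=\Phi(A_B-u)-\beta\sum_{P\subset B}\log\hat\pi(u_P).
\end{equation}
The sums run over $u\in(\epsilon\Z)^B$ with $\|u-A_B\|_\infty\le m$. Outside the tiles, or if the denominator vanishes, put $\rho\hat S_i=A_i$.
\end{enumerate}

\begin{remark}
Step 1 makes the total noise $Z-Z'$ symmetric, which centers the ridges of the histogram on the clean patches. A large $\beta$ then sharpens these ridges, and this takes the place of deconvolution. For $\nu=1$, the forward--backward recursion evaluates \eqref{eq:self} in $O(n(2m/\epsilon+1)^k)$ table look-ups and arithmetic operations, whatever the SNR. For $\nu\ge2$ the cost is still linear in $N$, with a constant that is exponential in the number of pixels of a tile.
\end{remark}

\section{Analysis for general structured sources}\label{sec:main}

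\subsection{Stratified sources}

A random vector is \emph{rectifiable} if its law is a countable sum of measures, each absolutely continuous with respect to the surface measure of a $C^1$ submanifold. The dimensions may differ, and atoms and densities are allowed. A vector or field is \emph{stratified} if all its finite subvectors are rectifiable. Both properties are the same for $X$ and for $S$.

By the constant rank theorem, a source is stratified if each finite block is a countable mixture of analytic images of vectors with densities. This covers the usual sparse, piecewise polynomial, switching autoregressive and ReLU-generated models. The chains of \cite{ZhJ} are also stratified when their marginal has a density, as is assumed in the proof there. Indeed, their maps then agree almost surely, piece by piece, with $C^1$ diffeomorphisms.

\begin{lemma}\label{lem:tangent}
Let $S_B$ be a rectifiable vector with law $\mu$.

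(a) For $\mu$-almost every $s$ there are a subspace $T(s)$, of dimension $D$ say, and $c(s)>0$, such that $\mu_{s,\rho}=\rho^D\operatorname{Law}(\rho(S_B-s))$ converges vaguely to $c(s)$ times Lebesgue measure on $T(s)$.

If $S_B$ is stratified and $J\subset B$, the following also hold almost surely.

(b) $T(S_J)$ is the coordinate projection of $T(S_B)$.

(c) The conditional law of $S_{B\setminus J}$ given $S_J$ is rectifiable. Its tangent space at $S_{B\setminus J}$ has dimension $\dim T(S_B)-\dim T(S_J)$.
\end{lemma}

Write $T_P=T(S_P)$. The perturbations that every patch permits form the space
\[
V_k(B)=\{v\in\R^B:\ v_P\in T_P\text{ for all }P\subset B\}.
\]
For a subspace $T\subset\R^B$, the risk of Pitman's estimator \cite{Pit} of a shift in $T$ is
\[
\Pit(T)=\E\big\|\bar Z_B-\E[\bar Z_B\mid\bar Z_B+T]\big\|^2 ,
\]
where we condition on the coset $\bar Z_B+T$. Both $\dim$ and $\Pit$ increase with $T$ and add over direct sums on disjoint coordinates. By subadditivity, the following limits exist and equal the infima over $m$:
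\begin{align*}
d&=\lim_m m^{-\nu}\E\dim T(S_{\Lambda_m}),& p&=\lim_m m^{-\nu}\E\Pit(T(S_{\Lambda_m})),\\
d_k&=\lim_m m^{-\nu}\E\dim V_k(\Lambda_m),& p_k&=\lim_m m^{-\nu}\E\Pit(V_k(\Lambda_m)).
\end{align*}
The second line makes sense as soon as the patch $X_P$ is stratified.

\begin{lemma}\label{lem:constants}
Let $\mathbf X$ be stratified.

(a) $d=\lim_n\lim_b H([X_{\Lambda_n}]_b)/(Nb)$, which is the information dimension of \cite{JP}.

(b) $d\le p\le\operatorname{Var}(\bar Z_0)\,d$. The variance is $1$ in the Gaussian case and $\pi^2/4$ for one look.

(c) $d_k\to d$ and $p_k\to p$ as $k\to\infty$.

(d) If $\nu=1$, then $d_k=\lim_bH([X_k]_b\mid[X_1^{k-1}]_b)/b$. If moreover $\mathbf X$ is Markov of order $k-1$, then $d_k=d$ and $p_k=p$.
\end{lemma}

\subsection{The fundamental limit}

Exchanging the limits in Lemma~\ref{lem:constants}(a) gives the lower information dimension rate of \cite{GK},
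\[
\dr=\liminf_b\lim_n H([X_{\Lambda_n}]_b)/(Nb)\le d .
\]
We call $\mathbf X$ \emph{hidden Markov} if $X_i$ is a coordinate of a stationary stratified field $\xi_i\in\R^q$ that is Markov of some finite range $r$. This means that, for every cube $B$, the vectors $\xi_B$ and $\xi_{B^c}$ are independent given $\xi_\Gamma$, where $\Gamma$ consists of the sites outside $B$ within distance $r$ of it. Stratified Markov chains of finite order are examples.

\begin{theorem}\label{thm:limit}
Let $\mathbf X$ be stratified. Then $\limsup_\rho\mmse_n\le p$ along every high-SNR sequence.

(a) If $\mathbf X$ is hidden Markov, then $\mmse_n\to p$ along every high-SNR sequence.

(b) If $\dr=d$, there is a set $\mathcal J\subset\mathbb N$ of density one, depending only on the law of $S$, such that $\mmse_n\to p$ along every high-SNR sequence with $\lfloor\log_2\rho\rfloor\in\mathcal J$.

(c) If $\dr<d$, the conclusion of (b) fails in additive Gaussian noise.
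\end{theorem}

Since $n$ may grow arbitrarily fast, the lower bound has to rule out help from distant pixels. Case (c) does occur. A band-limited Gaussian process, passed through a logistic function with range $(x_m,x_M)$, has $\dr<d=1$ \cite{GK}.

\subsection{Performance of the two despecklers}

The \emph{genie-aided maximum likelihood} (ML) estimate maximizes the likelihood over the affine space $S_{\Lambda_n}+V_k(\Lambda_n)$. For a piecewise constant source this amounts to knowing the jumps, as in \cite{ZJ}. We say that the source \emph{splits} if there is a random partition of $\Z^\nu$ into finite classes, jointly stationary with $\mathbf X$, such that each $T_P$ is mapped into itself by setting the coordinates of any one class to zero.

\begin{theorem}\label{thm:qmap}
Suppose that the patch $X_P$ is stratified. Run BD-QMAP with $\beta\in(0,1]$ and $b=\lceil\log_2(\rho/\beta)\rceil$.

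(a) In additive Gaussian noise, and under speckle with $L\to\infty$ and bounded $\gamma$,
\[
\lim_{\beta\to0}\ \limsup_\rho\ \big|\mathcal R(\hat S)-d_k\big|=0 .
\]

(b) Suppose that $L$ is constant and the source splits. In the same iterated limit, the law of $\rho(\hat S_i-S_i)$ at a uniformly random pixel converges weakly to the limiting error law of the genie-aided ML estimate.
\end{theorem}

Here $n$ may also grow arbitrarily slowly, so the theorem applies to BD-QMAP run separately on the tiles of a large image.

\begin{theorem}\label{thm:self}
Suppose that $X_P$ is stratified. Consider any high-SNR sequence, with any number of looks, such that
\begin{equation}\label{eq:hist}
\E\|\hat\pi-\E\hat\pi\|_1\to0\quad\text{for each }\epsilon .
\end{equation}
Then self-trained BD-QMAP satisfies
\[
\limsup_{m\to\infty}\ \limsup_{\beta\to\infty}\ \limsup_{\epsilon\to0}\ \limsup_\rho\ \mathcal R(\hat S)\le p_k .
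\]
Condition \eqref{eq:hist} holds for every ergodic source if $n$ grows fast enough. If the maximal correlations between $X_P$ and $X_{P+i}$ are summable over $i$, it holds as soon as $N/\rho^K\to\infty$.
\end{theorem}

Together, the theorems give optimality for the ordinary MSE. Under speckle we put $\hat X_i=\min(e^{\hat S_i},x_M)$, and in Gaussian noise $\hat X=\hat S$.

\begin{corollary}\label{cor:opt}
Let $\mathbf X$ be hidden Markov with $d>0$, and let $\delta>0$. In the setting of Theorem~\ref{thm:qmap}(a), BD-QMAP has parameters for which
\[
\limsup_\rho\frac{\E\|\hat X-X_{\Lambda_n}\|^2}{\E\|\E[X_{\Lambda_n}\mid A]-X_{\Lambda_n}\|^2}\le1+\delta .
\]
Under \eqref{eq:hist}, the same holds for self-trained BD-QMAP with every number of looks. For a stratified Markov chain of order $k-1$, both can use patches of length $k$.
\end{corollary}

\subsection{Classic structured sources}

The memoryless source of \cite{ZJ} equals $x_m$ with probability $1-q_0$ and is otherwise uniform. The piecewise constant source moves to a fresh uniform value with probability $q_0$ at each step. Take $k=1$ and $k=2$, respectively. Both sources split, and both have $d=d_k=q_0$.

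In both cases the tangent space is spanned by indicators of disjoint segments. The segment length $\tau$ is $1$ for the first source and $\operatorname{Geometric}(q_0)$ for the second. A sum of i.i.d.\ gamma variables is independent of their proportions. So, with $\psi$ the digamma function and $L$ finite,
\[
p=q_0\E[\alpha\tau\,\psi'(\alpha\tau)] .
\]
With one look, $p=\pi^2q_0/4$ for the memoryless source, while $p/q_0\to1$ as $q_0\to0$ for the piecewise constant source. Both bounds in Lemma~\ref{lem:constants}(b) are therefore sharp.

By Theorem~\ref{thm:qmap}(b) and Fatou's lemma, the limiting error of BD-QMAP, tuned as in that theorem, exceeds $p$ by at least $q_0\E[\alpha\tau(\psi(\alpha\tau)-\log\alpha\tau)^2]>0$. The self-trained despeckler closes this gap. For the piecewise constant source it does so once $n/\rho^2\to\infty$.

For an image model, take any stationary partition of $\Z^2$ into connected regions, and give the regions independent values with a common density. Then $d_2$ is the number of regions per pixel. Conditioning on the partition shows that $\dr$ is at least this number, so $\dr=d=d_2$. BD-QMAP with $2\times2$ patches is thus optimal for many looks, in the sense of Theorem~\ref{thm:limit}(b).

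\section{Proofs}\label{sec:proofs}

We use the Lebesgue--Besicovitch differentiation theorem \cite{AFP} and the following standard results.
\begin{itemize}
\item \emph{Sard.} The critical values of a $C^1$ map between manifolds of equal dimension form a null set.
\item \emph{Pr\'ekopa--Leindler.} If nonnegative functions on an affine space satisfy $f_1(x)f_2(y)\le f_3(\frac{x+y}2)^2$, then $\int f_1\int f_2\le(\int f_3)^2$.
\item \emph{Donsker--Varadhan.} For bounded $f$, $\int f\,d\mu\le D(\mu\|\mu')+\log\int e^fd\mu'$.
\item \emph{I-MMSE} \cite{GSV}. For standard Gaussian $G$, $\frac{d}{d\rho}I(S;\rho S+G)=\rho\E\|S-\E[S\mid\rho S+G]\|^2$.
\end{itemize}
Direct calculation gives, uniformly in $L$,
\begin{equation}\label{eq:noise}
\ell(z)\ge\tfrac13\min(z^2,\sqrt\alpha|z|),\qquad|\ell'(z)|\le C(1+\ell(z)),\qquad\E[\ell(Z_i-t)-\ell(Z_i)]=\ell(-t).
\end{equation}
Hence the noise densities are at most $Ce^{-|z|/C}$, and $Z_i$ and $\ell(Z_i)$ have bounded moments of every order. Also $\ell\to\bar\ell$ locally uniformly, and $\ell'(Z_i)$ has mean $0$ and variance $1$.

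\subsection{Proof of Lemma~\ref{lem:tangent}}

(a) Let $\mu'\le\mu$ have a density on a $D$-dimensional $C^1$ submanifold $M$. At a Lebesgue point $s$ where this density is positive, the rescalings of $\mu'$ converge to a positive multiple of Lebesgue measure on the tangent space of $M$. Moreover, $\mu'$-almost every $s$ is a Lebesgue point, with respect to $\mu$, of $f=d\mu'/d\mu$, and has $f(s)>0$. On small balls about $s$, the measures $\mu'$ and $f(s)\mu$ then differ by a vanishing fraction of their mass. This proves (a), and shows that $T(s)$ is the tangent space of $M$ for $\mu'$-almost every $s$.

It follows that the ball of radius $r$ about $s$ has mass at most $C(s)r^D$ for all $r>0$. Therefore
\begin{equation}\label{eq:blow}
\int F_\rho\,d\mu_{s,\rho}\to c(s)\int_{T(s)}F
\end{equation}
whenever continuous functions $F_\rho$ with a common exponentially decaying envelope converge locally uniformly to $F$.

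(b) Attach to each subvector the label of the component from which it is drawn. This cuts the probability space into countably many events, which we call \emph{pieces}. On a piece, each $S_J$ has a density on a fixed submanifold $M_J$, whose tangent space is $T(S_J)$. So on a piece $S_J$ either has a Lebesgue density or is singular. We refine the pieces so that the sets of coordinates that are linearly independent on each $T(S_J)$ are fixed, and we work on one piece.

Almost surely, $S_B$ is a density point of the set of points of $M_B$ that project into $M_J$. Differentiating local equations of $M_J$ at such a point gives
\begin{equation}\label{eq:incl}
\operatorname{proj}_JT(S_B)\subset T(S_J).
\end{equation}
Choose $I\subset J$ whose coordinates form a basis of the linear forms on $T(S_J)$. Then $S_I$ has a density. Equality in \eqref{eq:incl} follows if the coordinates $I$ are also independent on $T(S_B)$.

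Suppose that they are not. Let $I_0\subset I$ be maximal independent on $T(S_B)$, and take $i\in I\setminus I_0$. Extend $I_0\subset I_1\subset\dots\subset I_t$, one coordinate at a time, to a basis on $T(S_B)$. The subvector indexed by $I_0\cup\{i\}$ has a density. The one indexed by $I_t\cup\{i\}$ is singular, because it has more than $\dim M_B$ coordinates. Let $j\ge1$ be the first index for which the subvector indexed by $J'=I_j\cup\{i\}$ is singular.

Then $\dim M_{J'}\le|I_j|$. By \eqref{eq:incl} for $J'$, we get $T(S_{J'})=\operatorname{proj}_{J'}T(S_B)$, of dimension $|I_j|$. The set $I_{j-1}\cup\{i\}$ has exactly that many coordinates, and they are dependent on $T(S_{J'})$. By Sard's theorem the corresponding subvector is singular. This contradicts the choice of $j$.

(c) By (b), $I$ extends to a basis $I'$ on $T(S_B)$ with $I'\setminus I\subset B\setminus J$. After a further refinement of the pieces, $S_J$ is a $C^1$ function of $S_I$ and $S_B$ is a $C^1$ function of $S_{I'}$, which has a density. On a piece, conditioning on $S_J$ is thus the same as conditioning on $S_I$. It leaves a density on a $C^1$ graph of dimension $|I'|-|I|$. Summing over the pieces proves (c). \qed

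\subsection{Three auxiliary lemmas}

Let $Q_{T,z}$ be the probability measure on $z+T$ with density proportional to $e^{-\bar\Phi}$. It is the conditional law of $\bar Z_B$ given that its coset is $z+T$.

\begin{lemma}\label{lem:post}
Let $S_B$ be rectifiable. Almost surely, the conditional law of $Z_B$ given $A_B$ converges weakly to $Q_{T(S_B),\bar Z_B}$. Moreover, $\rho^2\E\|S_B-\E[S_B\mid A_B]\|^2\to\E\Pit(T(S_B))$.
\end{lemma}
\begin{proof}
When $S_B=s$ and $Z_B=z$, the posterior mean of $F(Z_B)$ is
\[
\int F(z-v)e^{-\Phi(z-v)}\mu_{s,\rho}(dv)\Big/\int e^{-\Phi(z-v)}\mu_{s,\rho}(dv).
\]
By \eqref{eq:blow}, this converges to the claimed limit for every continuous $F$ of polynomial growth. The trace of the posterior covariance is at most $\E[\|Z_B\|^2\mid A_B]$, which is bounded in $L^2$. So its expectation converges too.
\end{proof}

The next bound is uniform in the dimension, although $\bar\ell$ need not be strongly convex. Its proof is Maurey's argument for property $(\tau)$ \cite{Mau,BL}.

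\begin{lemma}\label{lem:conc}
Fix $M>0$. There are functions $\omega_\theta:\R\to[0,4M^2]$, tending pointwise to zero as $\theta\downarrow0$, with the following property. If $Q=Q_{T,z_0}$ and $f(z)=\sum_i\min((z_i-y_i)^2,4M^2)$ for any $T,z_0,y$, then
\[
-\frac1\theta\log\int e^{-\theta f}dQ\ge\int\Big(f(z)-\sum_i\omega_\theta(z_i)\Big)Q(dz).
\]
\end{lemma}
\begin{proof}
Let $\chi(x,x')=\bar\ell(x)+\bar\ell(x')-2\bar\ell(\frac{x+x'}2)$ and
\[
\omega_\theta(x)=\sup_{x'}\big[4M\min(|x-x'|,M)-\chi(x,x')/\theta\big].
\]
By strict convexity, $\chi(x,x')$ increases strictly as $x'$ moves away from $x$, so $\omega_\theta(x)\to0$. Put $F(z)=f(z)-\sum_i\omega_\theta(z_i)$. Then $\theta F(z)-\theta f(z')\le\sum_i\chi(z_i,z_i')$. Pr\'ekopa--Leindler, applied to $e^{\theta F-\bar\Phi}$, $e^{-\theta f-\bar\Phi}$ and $e^{-\bar\Phi}$, gives $\int e^{\theta F}dQ\int e^{-\theta f}dQ\le1$. Now apply Jensen's inequality to the first factor.
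\end{proof}

The last lemma describes the BD-QMAP weights at the scale of the noise. Fix $\beta\in(0,1]$ and $b=\lceil\log_2(\rho/\beta)\rceil$. In the coordinates of $S$, the quantization cells near the range of the source are boxes with sides between $\beta/(C\rho)$ and $C\beta/\rho$. Let $w(s)$ be the weight of the cell containing $s$. Let $\operatorname{st}(s,s')$ be the $\ell_1$ distance between the cells of $s$ and $s'$, counted in grid steps. Define
\[
w_*(s)=\min_{s'}\big[w(s')+\beta\operatorname{st}(s,s')\big],\qquad\Delta=w-w_*\ge0 .
\]
For points near the range of the source, the triangle inequality gives
\begin{equation}\label{eq:lip}
|w_*(s+v/\rho)-w_*(s)|\le C(1+\|v\|_1).
\end{equation}

\begin{lemma}\label{lem:weights}
Let $S_P$ be stratified.

(a) $\E e^{\Delta(S_P)}\le(3/\beta)^K$.

(b) There is a constant $C_0$ such that, almost surely and for every $R$,
\[
\inf\big\{w(S_P+v/\rho)-w_*(S_P):\ \|v\|\le R,\ \dist(v,T_P)\ge C_0\beta\big\}\to\infty .
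\]

(c) Let $v\in T_P$ be a random vector that does not depend on $\rho$. With probability tending to one, all coordinates of $S_P+v/\rho$ lie in the allowed interval. The laws of the cells of $S_P+v/\rho$ and of $S_P$ differ by $o(1)$ in total variation.

(d) $H([X_P]_b)/b\to\E\dim T_P$.
\end{lemma}
\begin{proof}
(a) Let $\mu(a)$ be the mass of the cell $a$. Bounding a maximum by a sum,
\[
\E e^{\Delta}\le\sum_{a,a'}\mu(a')e^{-\beta\operatorname{st}(a,a')}\le\coth(\beta/2)^K\le(3/\beta)^K .
\]

(b) Let $D=\dim T_P$. The ball of radius $1/\rho$ about $S_P$ has mass of order $\rho^{-D}$. It meets at most $C_\beta$ cells, all within $C_\beta$ steps of $S_P$. Hence, almost surely,
\begin{equation}\label{eq:wstar}
w_*(S_P)\le D\log\rho+O(1).
\end{equation}
For large $C_0$, the cells in (b) lie, after rescaling, in a fixed compact set disjoint from $T_P$. By Lemma~\ref{lem:tangent}(a), their total mass is $o(\rho^{-D})$.

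(c) It suffices to work on one piece, as in the proof of Lemma~\ref{lem:tangent}. There $S_P=F(\Theta)$, where $F$ is $C^1$, $\Theta$ has a density, and $T_P$ is the range of $DF(\Theta)$. We may assume that each coordinate $S_i$ either is constant on the piece, in which case $v_i=0$, or has a density. The first claim follows.

Fix $\eta>0$. Choose a random rational vector $c$ with $\|DF(\Theta)c-v\|\le\eta$, and put $S'=F(\Theta+c/\rho)$. On each of the countably many events that fix $c$, the vector $\Theta$ has a density, and translation is continuous in $L^1$. So the law of $S'$ on the piece converges in total variation to that of $S_P$.

With probability tending to one, $\rho\|S'-S_P-v/\rho\|\le2\eta$ and the constant coordinates of $S'$ keep their values. Any other coordinate of $S'$ is within $2\eta/\rho$ of a cell boundary with probability at most $C\eta/\beta+o(1)$, because its law converges in total variation to a fixed density. Thus $S'$ and $S_P+v/\rho$ share a cell, except with probability $C\eta/\beta+o(1)$. Let $\eta\to0$.

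(d) Take $\beta=1$ and $\rho=2^b$. The cell of $S_P$ lies in a ball of radius $C/\rho$ about $S_P$, so $w(S_P)\ge D\log\rho-O(1)$. With (a) and \eqref{eq:wstar}, this shows that $w(S_P)/\log\rho\to D$ in probability. The ratio is uniformly integrable, because $\E e^{w(S_P)}$ is the number of cells of positive mass, which is at most $C\rho^K$. Taking expectations proves (d).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:constants}}

Part (a) is Lemma~\ref{lem:weights}(d), applied to cubes of every size.

For (b), fix $T$ with orthogonal projection $\Pi$, and let $U=\bar Z-\E[\bar Z\mid\bar Z+T]\in T$. Since conditional means minimize squared error,
\[
\E\|U\|^2\le\E\|\Pi(\bar Z-\E\bar Z)\|^2=\operatorname{Var}(\bar Z_0)\dim T .
\]
Integration by parts on each coset gives $\E\langle U,\Pi\nabla\bar\Phi(\bar Z)\rangle=\dim T$. Since $\E\|\Pi\nabla\bar\Phi(\bar Z)\|^2=\dim T$, Cauchy--Schwarz gives $\E\|U\|^2\ge\dim T$.

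For (c), partition a large cube $B$ into patches. Then $T(S_B)\subset V_k(B)\subset\bigoplus_PT_P$. Hence $d\le d_k\le\E\dim T_P/K$ and $p\le p_k\le\E\Pit(T_P)/K$. The right sides tend to $d$ and $p$.

For (d), let $j\ge k$. By Lemma~\ref{lem:tangent}(b), restriction maps $V_k(\Lambda_{j+1})$ onto $V_k(\Lambda_j)$, with a kernel of dimension
\[
\dim T(S_{j-k+2}^{j+1})-\dim T(S_{j-k+2}^{j}).
\]
Taking expectations and using Lemma~\ref{lem:weights}(d) gives the formula for $d_k$. For a chain of order $k-1$, the law of $S_{j+1}$ given $S_1^j$ is its law given $S_{j-k+2}^j$. By Lemma~\ref{lem:tangent}(c), $\dim T(S_1^j)$ therefore has the same increments as $\dim V_k(\Lambda_j)$. The two spaces are nested and agree at $j=k$, so they agree for all $j\ge k$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Estimating each tile separately gives $\mmse_n\le\mmse_m+Cm/n$. With Lemma~\ref{lem:post}, this proves the upper bound. It also shows that $\mmse=\lim_n\mmse_n$ exists at fixed $\rho$ and $L$, and equals $\inf_n\mmse_n$. So it suffices to bound $\mmse$ from below. Put $d^{(m)}=m^{-\nu}\E\dim T(S_{\Lambda_m})$.

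\emph{Step 1: Gaussian noise.} Let $g_n(\rho)$ and $g(\rho)$ be the values of $\mmse_n$ and $\mmse$ when the same field $S$ is observed in standard Gaussian noise. They lie in $[0,1]$. By Lemma~\ref{lem:post}, $g_m\to d^{(m)}$, and hence $\limsup g\le d$. We show that, along the sequences in (a) and (b),
\begin{equation}\label{eq:local}
\int_{\rho/t}^{t\rho}|g(s)-d|\,\frac{ds}s\to0\qquad\text{for every }t>1 .
\end{equation}

In case (a), reveal $\xi$ outside a tile $B$. By the Markov property, $g$ is at least the normalized error of estimating $S_B$ from $\xi_\Gamma$ and the observations in $B$. Apply Lemma~\ref{lem:tangent}(c) to $(S_B,\xi_\Gamma)$, then Lemma~\ref{lem:post} to the conditional law, and then Fatou's lemma. This gives $\liminf g\ge d^{(m)}-q|\Gamma|/m^\nu$. Letting $m\to\infty$ yields $g\to d$.

For (b) and (c), note that $I(S_{\Lambda_n};2^bS_{\Lambda_n}+G)$ is within $CN$ of $(\log2)H([X_{\Lambda_n}]_b)$. Indeed, given its cell, each input lies in an interval of bounded length. Given each output, the index of the cell is known up to an integer of bounded mean size. The I-MMSE identity now gives
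\[
\dr=\liminf_{\rho\to\infty}\frac1{\log\rho}\int_1^\rho g(s)\,\frac{ds}s .
\]
The conclusion of (b) in Gaussian noise would force the right side to equal $d$, which proves (c).

If $\dr=d$, then, since $\limsup g\le d$, the bounded numbers $a_j=\int_{2^j}^{2^{j+1}}|g-d|\,ds/s$ tend to zero in Ces\`aro mean. So do the numbers $\sum_i2^{-|i-j|}a_i$. These therefore tend to zero along a set $\mathcal J$ of density one, which gives \eqref{eq:local}.

\emph{Step 2: distant pixels carry little information.} Return to the actual noise, and let $m$ divide $n$. For observations $O$ that are independent across pixels given $S$, define the total correlation between tiles,
\[
\TC(O)=\sum_BI(S_B;O_B)-I(S;O)=\sum_Bh(O_B)-h(O).
\]
For a second such field $O'$ with independent noise, the chain rule gives
\begin{equation}\label{eq:tc}
0\le\sum_BI(O'_B;O\mid O_B)\le\TC(O,O')-\TC(O)\le\sum_BI(S_B;O'_B\mid O_B).
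\end{equation}
For $t>1$, introduce a finer observation $A^+=\rho S+G/t$ and a coarser one $A^-=\rho S+tG'$, with independent standard Gaussian noises.

Conditional mutual information is at most the mean divergence from any reference law that depends only on the conditioning variable. As reference we take the noise law centered at that variable. By \eqref{eq:noise},
\[
I(S_B;A_B\mid A_B^+)\le|B|\E\ell(G_0/t)\le\frac{C|B|}{t^2},\qquad
I(S_B;A_B^-\mid A_B)\le\frac{|B|\E Z_0^2}{2t^2}.
\]
So \eqref{eq:tc} gives $\TC(A,A^+)\le\TC(A^+)+CN/t^2$ and $\TC(A^-)\le\TC(A,A^-)\le\TC(A)+CN/t^2$. Put $I_B=I(A_B^+;A\mid A_B)$. Using \eqref{eq:tc} once more, and then the I-MMSE identity,
\[
\frac1N\sum_BI_B\le\frac{\TC(A^+)-\TC(A^-)}N+\frac C{t^2}
=\int_{\rho/t}^{t\rho}\big(g_m(s)-g_n(s)\big)\frac{ds}s+\frac C{t^2}.
\]
By \eqref{eq:local},
\begin{equation}\label{eq:IB}
\limsup_\rho\limsup_n\frac1N\sum_BI_B\le2(d^{(m)}-d)\log t+\frac C{t^2}.
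\end{equation}

\emph{Step 3: little information gives little gain.} Fix $M$, $\theta\le1$ and $t\ge4M$. For a tile $B$, let
\[
f(z,y)=\sum_{i\in B}\min((z_i-y_i)^2,4M^2),\qquad \hat Z=\E[Z_B\mid A],\qquad \tilde Z=A_B-A_B^+=Z_B-G_B/t .
\]
The mean divergence between the laws of $\tilde Z$ given $A$ and given $A_B$ is $I_B$. Conditionally on $A$, Donsker--Varadhan yields
\[
\E f(\tilde Z,\hat Z)\ge-\frac{I_B}\theta-\frac1\theta\E\sup_y\log\E\big[e^{-\theta f(\tilde Z,y)}\mid A_B\big].
\]
We have $|f(\tilde Z,y)-f(Z_B,y)|\le4M\|G_B\|_1/t$, and $G$ is independent of $(Z,A)$. So $\tilde Z$ can be replaced by $Z_B$ on both sides, at a cost of $CM|B|/t$.

The functions $e^{-\theta f(\cdot,y)}$ are uniformly Lipschitz and take values in a fixed compact subset of $(0,1]$. By Lemma~\ref{lem:post}, the last term therefore converges to
\[
\E\inf_y\Big(-\frac1\theta\log\int e^{-\theta f(z,y)}Q(dz)\Big),\qquad Q=Q_{T(S_B),\bar Z_B}.
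\]
If $y_i'$ is $y_i$ clipped to $[-M,M]$, then
\[
(z_i-y_i')^2\le\min((z_i-y_i)^2,4M^2)+4z_i^2\mathbf 1_{|z_i|>M}.
\]
Also, $\int\|z-y'\|^2Q(dz)$ is at least the trace of the covariance of $Q$. This trace has mean $\E\Pit(T(S_B))\ge p|B|$, and the average of $Q$ is the law of $\bar Z_B$. Combining these facts with Lemma~\ref{lem:conc} and \eqref{eq:IB}, and averaging over the tiles, we obtain
\[
\liminf_\rho\mmse\ge p-4\E[\bar Z_0^2\mathbf 1_{|\bar Z_0|>M}]-\E\omega_\theta(\bar Z_0)-\frac{CM}t-\frac{2(d^{(m)}-d)\log t+C/t^2}\theta .
\]
Let $m\to\infty$, $t\to\infty$, $\theta\to0$ and $M\to\infty$, in this order. \qed

\subsection{Proof of Theorem~\ref{thm:qmap}}

Write a candidate for $S$ as $S+v/\rho$. Up to a term that does not depend on $v$, the cost \eqref{eq:qmap} is
\[
\Psi(v)=\Phi(Z-v)+\sum_Pr_P(v),\qquad r_P(v)=\beta\big[w(S_P+v_P/\rho)-w_*(S_P)\big].
\]
Let $\hat v=\rho(\hat S-S)$. By superadditivity, the limit
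\[
e_*=\lim_m\ m^{-\nu}\E\min_{v\in V_k(\Lambda_m)}\bar\Phi(\bar Z_{\Lambda_m}-v)
\]
exists. It is the cost per pixel of the genie, and it is at most $\E\bar\ell(\bar Z_0)$.

\emph{Step 1: the boundary of a tile can be frozen.} Let $\partial B$ be the set of pixels of $B$ that belong to some patch not contained in $B$. The limit $e_*$ is unchanged if we also require $v=0$ on $\partial B$. In case (a), $\bar Z$ is Gaussian, so the two expected minima differ by half the mean codimension. This is at most $|\partial B|/2$.

In case (b), set the minimizer to zero on every class that meets $\partial B$. It stays in $V_k(B)$. Its cost rises by at most the sum of $\bar\ell(\bar Z_i)$ over the pixels of $B$ in those classes. Since the classes are finite, this sum has mean $o(|B|)$.

\emph{Step 2: a competitor.} Fix $\delta>0$. Choose $m$ and, on each tile, a uniformly bounded random vector $v^\circ\in V_k(B)$ that vanishes on $\partial B$ and satisfies
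\[
\E\bar\Phi(\bar Z_B-v^\circ)\le(e_*+\delta)|B| .
\]
To obtain it, take the minimizer of Step 1 and replace it by zero when its norm exceeds a large constant.

Call a tile \emph{good} if $S_B+v^\circ/\rho$ lies in the allowed range and $\Delta(S_P+v_P^\circ/\rho)\le\beta^{-1/2}$ for all $P\subset B$. By Lemma~\ref{lem:weights}(a) and (c),
\[
\limsup_\rho\P(B\text{ is not good})\le m^\nu(3/\beta)^Ke^{-1/\sqrt\beta},
\]
which tends to zero with $\beta$. Let $v=v^\circ$ on good tiles and $v=0$ elsewhere. A patch inside a good tile has $r_P(v)\le\sqrt\beta+C_\delta\beta$, by \eqref{eq:lip}. Every other patch has $v_P=0$, and so $r_P(v)=\beta\Delta(S_P)$. This has mean at most $\beta K\log(3/\beta)$.

If the search set is quantized, we also round the competitor. This changes no cell and moves each $v_i$ by at most $C\beta$. Since $v$ is bounded, \eqref{eq:noise} makes the terms $\ell(Z_i-v_i)$ uniformly integrable. Comparing $\hat v$ with $v$ and letting $\delta\to0$, we conclude that
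\begin{equation}\label{eq:upper}
\limsup_{\beta\to0}\limsup_\rho\frac1N\E\Psi(\hat v)\le e_* .
\end{equation}

\emph{Step 3: the error is nearly tangent.} By \eqref{eq:lip}, $r_P(v)\ge-C\beta(1+\|v_P\|_1)$. By \eqref{eq:noise}, $|v_i|\le C(1+\ell(Z_i)+\ell(Z_i-v_i))$. With $r^+=\max(r,0)$, it follows that
\[
\E\Psi(\hat v)\ge(1-C\beta)\E\Phi(Z-\hat v)+\sum_P\E r_P^+(\hat v)-C\beta N .
\]
Let $I$ be a uniformly random pixel. Then \eqref{eq:upper} gives
\begin{equation}\label{eq:cost}
\limsup_{\beta\to0}\limsup_\rho\E\ell(Z_I-\hat v_I)\le e_* .
\end{equation}
It also shows that $N^{-1}\sum_P\E r_P^+(\hat v)$ is bounded in $\rho$ for each small $\beta$. By Lemma~\ref{lem:weights}(b) and Markov's inequality, for every $R$,
\begin{equation}\label{eq:near}
\lim_\rho\frac1N\sum_P\P\big(\|\hat v_P\|\le R,\ \dist(\hat v_P,T_P)\ge C_0\beta\big)=0 .
\end{equation}

\emph{Step 4: the limit is unique.} Consider the fields $\mathbf T=(T_P)_P$ and $\bar Z$ on the whole lattice. Call a random field $v$ \emph{admissible} if $(\mathbf T,\bar Z,v)$ is jointly stationary and $v_P\in T_P$ for all $P$. Restricting to large cubes shows that $\E\bar\ell(\bar Z_0-v_0)\ge e_*$ for every admissible $v$.

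At most one joint law attains equality. To see this, couple two optimal fields independently given $(\mathbf T,\bar Z)$. Their average is admissible, so strict convexity of $\bar\ell$ forces them to coincide.

Now take any $\beta_j\to0$. For each $j$, take any point of the high-SNR sequence far enough along that \eqref{eq:cost}, and \eqref{eq:near} with $R=j$, hold up to errors that vanish as $j\to\infty$. Extend $\hat v$ by zero and shift $(\mathbf T,Z,\hat v)$ by $I$. By \eqref{eq:cost}, the resulting laws are tight.

Every limit point is stationary, and it is admissible by \eqref{eq:near}. Its cost is at most $e_*$, by Fatou's lemma. So an optimal field $v^*$ exists, and the shifted fields converge to it in law. As $\beta_j$ and the chosen points were arbitrary, $\hat v_I$ converges in law to $v_0^*$ in the iterated limit.

The error of the genie-aided ML estimate under the noise $\bar Z$ lies in $V_k(\Lambda_n)$, and its cost per pixel tends to $e_*$. By the same argument it also converges to $v^*$. This proves (b).

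\emph{Step 5: second moments.} In case (a), the error of the genie is the orthogonal projection of $\bar Z$ onto $V_k(\Lambda_n)$. Given $\mathbf T$, its coordinates are centered Gaussians, whose variances are at most $1$ and sum to $\dim V_k(\Lambda_n)$. Hence $\E(v_0^*)^2=d_k$.

Along the sequences of Step 4, the nonnegative variables $\ell(Z_I-\hat v_I)$ converge in law, and their means converge to the mean $e_*$ of the limit. They are therefore uniformly integrable. Under speckle with bounded $\gamma$, we have $|\hat v_i|\le C\sqrt\alpha$. By \eqref{eq:noise}, $\hat v_i^2\le4Z_i^2+C\ell(Z_i-\hat v_i)$, and the same bound holds in Gaussian noise. So $\mathcal R(\hat S)=\E\hat v_I^2\to d_k$. \qed

\subsection{Proof of Theorem~\ref{thm:self}}

Let $\pi=\E\hat\pi$, and let $f_\rho$ be the density of $A'_P$. Apply \eqref{eq:blow} to translates of the density of $Z_P-Z_P'$. Almost surely, and locally uniformly in $v$,
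\begin{equation}\label{eq:kappa}
\frac{f_\rho(\rho S_P+v)}{f_\rho(\rho S_P)}\to\kappa_P(v)=\frac{\int\varphi(x)\varphi(x+v^\perp)\,dx}{\int\varphi(x)^2dx}.
\end{equation}
Here $v^\perp$ is the projection of $v$ onto $T_P^\perp$, and $\varphi$ is the density of the projection of $\bar Z_P$ onto that space. The function $\kappa_P$ is continuous, positive and invariant along $T_P$. By Cauchy--Schwarz, $\kappa_P\le1$, with equality exactly on $T_P$.

\emph{Step 1: $\hat\pi$ can be replaced by $\pi$.} Fix $\epsilon,\eta,R$. Let $\mathcal B$ be the set of cells with $|\hat\pi(a)/\pi(a)-1|>\eta$, so that $\pi(\mathcal B)\le\|\hat\pi-\pi\|_1/\eta$. Call a cell $a$ \emph{regular} if $\pi(a)\le M\pi(a')$ for every $a'$ within distance $R$ of it. By \eqref{eq:kappa}, the limiting probability that $A'_P$ falls in an irregular cell tends to zero as $M\to\infty$.

The regular cells within distance $R$ of $\mathcal B$ have $\pi$-mass at most $C_{R,\epsilon}M\pi(\mathcal B)$. Their $\hat\pi$-mass exceeds this by at most $\|\hat\pi-\pi\|_1$. By \eqref{eq:hist}, the expected fraction of patches whose cell is within distance $R$ of $\mathcal B$ therefore tends to zero.

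Every candidate in \eqref{eq:self} has $\|u_P-A_P'\|_\infty\le m+\|Z'_P\|_\infty$. So, on a random tile, $\hat\pi(u_P)/\pi(u_P)\to1$ in probability, uniformly over the candidates. Since $\|A-\rho\hat S\|_\infty\le m$, using $\pi$ in place of $\hat\pi$ changes $\mathcal R$ by $o(1)$.

\emph{Step 2: the limits in $\rho$ and $\epsilon$.} Put $\kappa(v)=\prod_{P\subset B}\kappa_P(v_P)$, and substitute $z=A_B-u$ in \eqref{eq:self}. By \eqref{eq:kappa}, $A_B-\rho\hat S_B$ is asymptotically a ratio of Riemann sums of mesh $\epsilon$. As $\rho\to\infty$ and then $\epsilon\to0$, it converges almost surely to
\[
\hat Z^\beta=\frac{\int_{[-m,m]^B}z\,e^{-\bar\Phi(z)}\kappa(\bar Z_B-z)^\beta dz}{\int_{[-m,m]^B}e^{-\bar\Phi(z)}\kappa(\bar Z_B-z)^\beta dz}.
\]
These vectors are bounded, so $\rho^2\E\|\hat S_B-S_B\|^2$ converges to $\E\|\bar Z_B-\hat Z^\beta\|^2$.

\emph{Step 3: the limits in $\beta$ and $m$.} The function $\kappa$ is invariant along $V=V_k(B)$ and attains its maximum exactly on $V$. After normalization, $\kappa^\beta$ is therefore an approximate identity on any ball about the origin in $V^\perp$.

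On the event $\mathcal E=\{\|\bar Z_B\|_\infty<m\}$, the coset $\bar Z_B+V$ meets the interior of the cube. Integrals over parallel sections of the cube are then continuous at this coset. So $\hat Z^\beta$ converges to the mean of $Q_{V,\bar Z_B}$ conditioned on the cube. This is the conditional mean of $\bar Z_B$ given $V$, the coset and $\mathcal E$. On $\mathcal E$, its mean squared error is at most that of Pitman's estimator. Hence
\[
\limsup_{\beta\to\infty}\E\|\bar Z_B-\hat Z^\beta\|^2\le\E\Pit(V_k(B))+\sum_{i\in B}\E\big[(|\bar Z_i|+m)^2\mathbf 1_{\mathcal E^c}\big].
\]
Since $\P(\mathcal E^c)\le Cm^\nu e^{-m/C}$, dividing by $m^\nu$ and letting $m\to\infty$ gives the bound $p_k$.

\emph{Step 4: condition \eqref{eq:hist}.} If $\mathbf X$ is ergodic, so is $A'$. At fixed $\rho$ and $L$, the ergodic theorem and Scheff\'e's lemma give $\E\|\hat\pi-\pi\|_1\to0$ as $n\to\infty$. There are countably many values of $\epsilon$, so one growth rate of $n$ serves them all.

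Summable maximal correlations give $\operatorname{Var}\hat\pi(a)\le C\pi(a)/N$. Apply Cauchy--Schwarz on a box of side $C\rho$, and the exponential tail bound outside it. This gives $\sum_a\sqrt{\pi(a)}\le C_\epsilon\rho^{K/2}$, and so $\E\|\hat\pi-\pi\|_1\le C_\epsilon(\rho^K/N)^{1/2}$. \qed

\subsection{Proof of Corollary~\ref{cor:opt}}

By the three theorems and Lemma~\ref{lem:constants}, suitable parameters make the upper limit of
\[
\mathcal R(\hat S)-\mmse_n=\frac{\rho^2}N\E\|\hat S-\E[S_{\Lambda_n}\mid A]\|^2
\]
as small as we wish, while $\mmse_n\to p\ge d>0$. This settles the Gaussian case.

Under speckle, Taylor's formula gives $|\E[X_i\mid A]-e^{\E[S_i\mid A]}|\le C\E[Z_i^2\mid A]/\rho^2$. The map $s\mapsto\min(e^s,x_M)$ is Lipschitz. So the excess MSE of $\hat X$ per pixel is at most $C(\mathcal R(\hat S)-\mmse_n)/\rho^2+C/\rho^4$. The logarithm is $x_m^{-1}$-Lipschitz on $[x_m,x_M]$, so the minimum MSE per pixel is at least $x_m^2\mmse_n/\rho^2$. Dividing the two bounds proves the claim. \qed

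\section{Conclusion}

For stratified sources whose structure is local, the high-SNR despeckling error is a Pitman risk on tangent spaces, and patch statistics suffice to attain it. BD-QMAP does so with many looks. Its self-trained variant does so with any number of looks and without a prior.

Three questions remain open. The first is the rate of convergence, together with a data-driven choice of the parameters, whose required size depends on the source. The second is the single-look error of the original BD-QMAP for sources that do not split. The third is the treatment of fractal sources, for which the normalized MMSE need not converge.

\end{document}
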